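# Two Future Samples Cost Less Than One: The Limits of Robust Universal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract:** Robust universal inference replaces a point estimate by a confidence region, and competes with the best model in that region even when the source lies outside it. For one future sample from an arbitrary source, the optimal log-loss regret in a smooth model is of order $n^{-1/2}$, where $n$ is the training size. We show that the *total* regret for two i.i.d. future samples is only of order $n^{-2/3}$. For smooth models of fixed dimension and $2\le k=o(n)$ future samples, we prove matching upper and lower bounds, including the constant and its dependence on the shape of the region. We also determine the first-order trade-off between this regret and the loss inside the region, when the permitted loss is of larger order than $k/n$. Finally, for general classes we show that the regret per sample never increases with $k$, and that, up to an arbitrarily small error on any finite range of horizons, there is no other constraint.

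**Keywords:** minimax regret; misspecification; confidence regions; normalized maximum likelihood; universal prediction

## 1. Introduction

A finite training set leaves many models plausible. Painsky and Feder [1] proposed to collect them in a confidence region and to choose a distribution that performs well against all of them. They gave three schemes. The *mixture* assumes that the source is in the region. The *projected mixture* assumes only that it is in the parametric family. The *normalized maximum likelihood* (NML) assumes nothing. Each is minimax for a single future sample, and the authors interpret the approach as insurance against unrepresentative data.

Can any scheme improve on the NML guarantee without an assumption on the source? And what is the lowest possible price of the insurance?

In this work, we answer both questions for smooth models of fixed dimension. The NML guarantee is of order $n^{-1/2}$, but this order is an artifact of predicting exactly one sample. For $2\le k=o(n)$ future samples from an arbitrary i.i.d. source, the minimax total regret against a $d$-dimensional Wald region of level $1-\alpha$ is asymptotic to

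$$\frac34\, d^{1/3}\,\frac{k}{(k-1)^{1/3}}\left(\frac{\chi^2_d(1-\alpha)}{n}\right)^{2/3}. \tag{1}$$

The model enters only through its dimension. In particular, for $2\le k=o(n^{1/4})$, the total regret for $k$ samples is a vanishing fraction of the regret for one.

The improvement has a price. An asymptotically minimax scheme loses at least a third of (1), to first order, under *every* source in the region, where a plug-in estimate loses only $O(k/n)$. The same phenomenon holds for the projected mixture of [1] in the normal mean problem.

Section 2 reviews earlier results. Section 3 presents the minimax regret, and Section 4 the trade-off. Sections 5 and 6 revisit the normal and multinomial examples of [1]. Section 7 describes the possible regret sequences of general classes, and Section 8 concludes.

## 2. Previous Work

Let $\{p_\theta:\theta\in\Theta_r\}$ be a class of positive densities with respect to a $\sigma$-finite measure. Let $q$ be a density for $k$ future samples $y^k$, and write $p^k$ for a $k$-fold product. Define

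$$\Delta_k(q)=\sup_{\theta\in\Theta_r}D_{\rm KL}(p_\theta^k\|q),\qquad R_k(q)=\sup_P\sup_{\theta\in\Theta_r}\mathbb E_{P^k}\log\frac{p_\theta^k}{q},$$

where $P$ ranges over all densities. Logarithms are natural, and an expectation whose positive part diverges is $+\infty$. Set

$$C_k=\inf_q\Delta_k(q),\qquad F_k=\inf_qR_k(q),\qquad \Gamma_k=\log\int\sup_{\theta\in\Theta_r}p_\theta^k .$$

Then $C_k\le F_k\le\Gamma_k$, and both $C_k$ and $\Gamma_k$ are non-decreasing in $k$.

The mixture of [1] attains $C_1$. By Shtarkov's theorem [2], restated as Theorem 4 of [1], the NML attains $F_1=\Gamma_1$. If $k=1$ and $P$ is restricted to a family $\{p_\theta:\theta\in\Theta\}$, the minimax value is denoted by $F(\Theta,\Theta_r)$. This is the value of the projected mixture, and it goes back to Takeuchi and Barron [3].

The closest work is that of Feder and Polyanskiy [4], who call $F_k$ the PAC regret. For a fixed compact set of normal means with positive volume, they proved that $F_k=C_k+o(1)$ as $k\to\infty$. Vituri and Feder [5] survey and extend this theory. An additive $o(1)$ is uninformative in our regime, where the class shrinks and $C_k$ and $F_k$ both vanish. We show that their ratio diverges there.

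For normal means, the two endpoints are well understood: see [6,7] for the capacity of small sets, and [8] for the geometry of $\Gamma_k$. For a confidence region and fixed $k$, these place $F_k$ between the orders $n^{-1}$ and $n^{-1/2}$. We are not aware of a sharper earlier bound. Batch results such as [5,9] average over a training set drawn from $P$. As in [1], we instead fix the observed region and take the worst $P$.

Our proofs borrow several ideas. Lemma A1 is a version of Kiefer's equivalence theorem for optimal designs [10]. The lower bounds use the mixture calculation of minimax testing [11]. The quadratic correction in our predictor is related to the squashed plug-in code of Grünwald and Kotłowski [12]. Minimaxity subject to good performance at a point was studied, for point estimation, by Bickel [13]. Section 7 uses the limited independence of random polynomials [14].

## 3. Robust Inference for Several Future Samples

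We fix a model with parameter $\theta\in\mathbb R^d$ and a point $\theta_*$. All limits are as $n\to\infty$, under the following conditions.

**(R1)** On a ball around $\theta_*$, $p_\theta(y)$ is positive and twice continuously differentiable in $\theta$, and
$$p_\theta\le g,\qquad |\nabla\log p_\theta|\le W,\qquad \|\nabla^2\log p_\theta\|\le W^2,$$
for functions $g(y)$ and $W(y)\ge1$ with $\int gW^5<\infty$. The Fisher information $J$ at $\theta_*$ is nonsingular.

**(R2)** The restricted class is $\Theta_r=\theta_n+rJ^{-1/2}K_n$, where $\theta_n\to\theta_*$ and $0<r=r_n\to0$. The compact sets $K_n$ converge in Hausdorff distance to a compact set $K$ that is not contained in a hyperplane.

**(R3)** The horizon $k=k_n$ satisfies $k\ge2$ and $kr^2\to0$.

Condition (R1) holds, for example, at interior points of minimal exponential families and in the Cauchy location model. It does not restrict the source $P$. A Wald region satisfies (R2) along any data sequence on which its center converges to $\theta_*$. In that case, $K$ is the unit ball and $r^2=\chi^2_d(1-\alpha)/n$.

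**Definition 1.** *The shape constant of $K$ is*
$$\tau(K)=\max_\nu\ \operatorname{tr}\big[(\operatorname{Cov}\nu)^{2/3}\big],$$
*where $\nu$ ranges over the probability measures on $K$.*

For the unit ball, $\operatorname{tr}\operatorname{Cov}\nu\le1$. Concavity then gives $\tau=d^{1/3}$, attained by the uniform measure on the sphere.

**Theorem 1.** *Assume (R1)–(R3). Then*
$$F_k\sim\Phi_k\triangleq\frac34\,\tau(K)\,\frac{k}{(k-1)^{1/3}}\;r^{4/3}. \tag{2}$$
*In contrast, $C_k=O(kr^2)$, and $F_1/r$ converges to a positive constant. Hence $F_k/C_k\to\infty$, and $F_k/F_1\to0$ if and only if $k=o(r^{-1/2})$.*

Appendix A contains the proof. Equation (1) is the special case of a Wald region.

### Constructing the Predictor

Take $J=I$. The best model in the region gains over its center about $kr\max_{z\in K}z\cdot\mu$, where $\mu$ is the mean score under $P$. With one sample, the gain of a predictor is linear in $P$. With two samples, the product of their scores has mean $|\mu|^2$ under every $P$. A predictor can therefore gain from a shift without knowing its direction.

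To implement this, let $\nu$ attain $\tau(K)$, let $B=(\operatorname{Cov}\nu)^{1/3}$, and center the region at the mean of $\nu$. Lemma A2 provides a truncated score $S$ and a density $\bar p$ close to the central model. Let $\Pi$ be the Euclidean projection onto the ball of radius $r^{1/3}$. For $j=0,\dots,k-1$, we predict

$$q(y\mid y^j)\propto\bar p(y)\exp\Big(\eta_j\cdot S(y)+\frac{\kappa v^2j}{2}|BS(y)|^2\Big),\qquad \eta_j=\Pi\Big(vB\sum_{i\le j}S(y_i)\Big). \tag{3}$$

Here $\kappa\to1$ is specified in the proof, and the step size $v=(r/(k-1))^{2/3}$ attains (2). The quadratic term cancels the loss caused by the fluctuations of $\eta_j$, whatever the variance of the source.

## 4. The Price of Insurance

We regard $\Delta_k(q)$ as the premium, since it is paid when the region is correct. The next result gives the best protection that a given premium buys.

**Theorem 2.** *Assume (R1)–(R3), and let $q$ depend on $n$.*

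1. *If $\delta\le\Phi_k/3$ and $\delta/(kr^2)\to\infty$, then*
$$\inf\{R_k(q):\Delta_k(q)\le\delta\}\ \sim\ \delta+\sqrt{\frac{4\Phi_k^3}{27\,\delta}}. \tag{4}$$
2. *If $R_k(q)\sim\Phi_k$, then $\inf_{\theta\in\Theta_r}D_{\rm KL}(p_\theta^k\|q)\ge(1/3-o(1))\Phi_k$.*
3. *If $\inf_{\theta\in\Theta_r}D_{\rm KL}(p_\theta^k\|q)=O(kr^2)$, then $\liminf R_k(q)/(r\sqrt k)>0$.*

This is also proved in Appendix A. The curve (4) is attained by (3) with a smaller step size. Part 3 applies to plug-in estimates from the region and to the capacity-achieving mixture. For fixed $k$, a predictor that keeps the usual $1/n$ loss at even one point of a Wald region cannot improve on the order $n^{-1/2}$.

## 5. The Projected Mixture and the Normal Distribution

We now return to a single future sample, and ask how much the parametric assumption behind the projected mixture can help.

**Theorem 3.** *Assume (R1) and (R2), and let $\Theta$ contain a neighborhood of $\theta_*$.*

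1. *In every such model, $\liminf r^{-4/3}F(\Theta,\Theta_r)>0$.*
2. *For a normal mean with known covariance, $F(\Theta,\Theta_r)\sim\frac34\tau(K)r^{4/3}$. Every $q$ that attains this value to first order, including the projected mixture, satisfies*
$$\inf_{\theta\in\Theta_r}D_{\rm KL}(p_\theta\|q)\ge\big(\tfrac14-o(1)\big)\tau(K)r^{4/3}.$$
3. *For the family of all univariate normal distributions, with mean and variance unknown, $F(\Theta,\Theta_r)$ is of exact order $r$.*

The proof appears in Appendix B. By Part 1, knowing that the source belongs to the model never gives a better exponent than $4/3$. The value in Part 2 equals $\Phi_2/2$. Per sample, then, a second future sample is worth as much as the assumption of normality. By Part 3, the projected mixture has no advantage in order over the NML once the variance is unknown, while Theorem 1 still applies.

## 6. The Multinomial Distribution

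The simplest case can be checked by hand. Let $y\in\{-1,1\}$ and $p_\theta(y)=(1+\theta y)/2$, with $|\theta|\le r<1$. Then $F_1=\log(1+r)$. Take
$$q(y_1,y_2)=\frac{e^{vy_1y_2}}{4\cosh v},\qquad v=r^{2/3}.$$
For a source with mean $\mu$, the regret is at most
$$2r|\mu|-v\mu^2+\frac{v^2}{2}\le\frac{r^2}{v}+\frac{v^2}{2}=\frac32r^{4/3}.$$
At $r=0.01$, this gives $F_2<0.0033$, whereas $F_1>0.0099$. Theorem 1 shows that the constant $3/2$ is optimal.

Rectangular regions, as used in [1], are covered as well. Consider $\{p:\max_i|p(i)-\hat p(i)|\le r\}$ on an alphabet of size $m$. Condition (R2) holds whenever $\hat p$ converges to an interior point. Suppose that the limit is uniform and $m$ is even. Then $K$ lies in an $(m-1)$-dimensional ball of radius $m$, and the balanced sign vectors give an isotropic measure on its boundary. Thus
$$F_1=\log(1+mr),\qquad F_2\sim\tfrac32(m-1)^{1/3}(mr)^{4/3}.$$

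## 7. Large Alphabets and General Classes

In Theorem 1, the regret collapses between the first and the second sample. Over large alphabets, it can collapse at any prescribed horizons.

**Theorem 4.**

1. *For every class of positive densities, $F_k/k$ is non-increasing in $k$.*
2. *Let $b_1,\dots,b_H\ge0$ be real numbers with $b_k/k$ non-increasing, and let $\epsilon>0$. There is a finite class on a finite alphabet with $|F_k-b_k|\le\epsilon$ and $C_k\le\epsilon$ for all $k\le H$.*
3. *For every $l\ge1$, there is a class on a countable alphabet with $F_k=\infty$ for $k\le l$ and $F_k<\infty$ for $k>l$.*

The constructions are given in Appendix C. Parts 1 and 2 identify the closure of the set of regret vectors $(F_1,\dots,F_H)$ in $\mathbb R^H$. In Part 3, the NML does not exist at any horizon, yet finite regret against all i.i.d. sources is possible from $l+1$ samples on.

## 8. Discussion and Conclusions

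For smooth models, the order $n^{-1/2}$ of the NML guarantee in [1] improves to $n^{-2/3}$ when two future samples are predicted together. No fixed horizon gives a better order, and neither does the projected mixture. The optimal protection requires a premium of the same order, which is much larger than the loss of a plug-in estimate.

Theorems 1–3 are asymptotic and keep the dimension fixed. They do not cover regions that approach the boundary of the simplex, or alphabets that grow with $n$. Theorem 4 shows that the dependence on the horizon can be very different for classes on large alphabets.

## Appendix A. A Proof of Theorems 1 and 2

A linear change of parameter makes $J=I$. Statements are for large $n$. The constants $C,c>0$ and all $O$ and $o$ terms are uniform in the source, in the competing model and in the index $j$. Write
$$\tau=\tau(K),\qquad N=\binom k2,\qquad \rho=r\sqrt k,$$
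so that $\Phi_k\asymp\rho^{4/3}$.

Given a center $\theta_0=\theta_n+O(r)$, abbreviate $p_{\theta_0+t}$ to $p_t$. Let $s$ be the score at $\theta_0$, and let $\mathbb E_0$ denote expectation under $p_0$. By (R1) and dominated convergence, $\mathbb E_0s=0$ and $\mathbb E_0ss^T\to I$. Moreover, for small $t$,

$$\Big|\log\frac{p_t}{p_0}-t\cdot s\Big|\le\frac{|t|^2W^2}{2},\qquad|\nabla p_t|\le p_tW,\qquad\|\nabla^2p_t\|\le2p_tW^2. \tag{A1}$$

**Lemma A1.** *The maximum defining $\tau$ is attained by a finitely supported $\nu$ with nonsingular covariance $\Sigma$. Let $\bar z$ be its mean and $B=\Sigma^{1/3}$. Then $\operatorname{tr}B^2=\tau$, and $(z-\bar z)^TB^{-1}(z-\bar z)\le\tau$ for all $z\in K$.*

**Proof.** The objective is a continuous function of the first two moments. Compactness and Carathéodory's theorem give a finitely supported maximizer. Put $w=z-\bar z$. The measure $(1-\epsilon)\nu+\epsilon\delta_z$ has covariance $(1-\epsilon)(\Sigma+\epsilon ww^T)$.

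If $\Sigma$ is singular, (R2) lets us choose $w$ outside its range. The matrix $\Sigma+\epsilon ww^T$ dominates both $\Sigma$ and $\epsilon(\Sigma+ww^T)$. So none of its eigenvalues is smaller than the corresponding one of $\Sigma$, and it has an additional eigenvalue of at least $c\epsilon$. The objective increases by at least $c\epsilon^{2/3}-O(\epsilon)$, a contradiction.

Hence $\Sigma$ is nonsingular. The derivative of the objective at $\epsilon=0$ is $\frac23(w^TB^{-1}w-\tau)$, and it must be non-positive. □

**Lemma A2.** *Let $L=r^{-1/4}$ and fix $C_0$. There are a density $\bar p$ and a function $S$ with $|S|\le2L$, $\mathbb E_{\bar p}S=0$ and $\mathbb E_{\bar p}SS^T\to I$, such that for all $|t|\le C_0r$,*
$$p_t\le\bar p\,\exp(t\cdot S+Cr^2),\qquad|\mathbb E_{p_t}S|\le Cr.$$

**Proof.** Let $S_0=s\,\mathbb 1\{W\le L\}$ and $b=\sup_{|t|\le C_0r}p_te^{-t\cdot S_0}$, so that $b\ge p_0$. By (A1), $b-p_0\le Cr^2gW^2$ where $W\le L$. Elsewhere $rW^4>1$, and $b-p_0\le CrgW\le Cr^2gW^5$. Thus $\int b=1+O(r^2)$, and $\bar p=b/\int b$ satisfies $\int|\bar p-p_0|=O(r^2)$.

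Next, $|\mathbb E_0S_0|\le\mathbb E_0[W\mathbb 1\{W>L\}]\le r\int gW^5$. It follows that $\mathbb E_{\bar p}S_0=O(r)+O(r^2L)=O(r)$. Set $S=S_0-\mathbb E_{\bar p}S_0$.

The pointwise bound follows from $p_t\le be^{t\cdot S_0}$. The covariance converges because $r^2L^2\to0$ and $\mathbb E_0S_0S_0^T\to I$. Finally, $|\mathbb E_{p_t}S_0-\mathbb E_0S_0|\le|t|\int gW^2$, which gives the last claim. □

In the next two lemmas, $\lambda=\lambda_n\in(0,1]$ is any sequence with $\lambda/\rho\to\infty$.

**Lemma A3.** *With $v=\lambda^{1/3}(r/(k-1))^{2/3}$, the predictor (3) satisfies*
$$\Delta_k(q)\le(1+o(1))\tfrac13\lambda^{2/3}\Phi_k,\qquad R_k(q)\le(1+o(1))\big(\tfrac13\lambda^{2/3}+\tfrac23\lambda^{-1/3}\big)\Phi_k.$$

**Proof.** Take $\theta_0=\theta_n+r\bar z$. By Lemma A1, every model in the region is some $p_t$ with
$$t^TB^{-1}t\le(\tau+o(1))r^2. \tag{A2}$$
Put $a=r^{1/3}$. We have $kv^2\le2r^{4/3}$ and $kv\le2\rho^{2/3}\to0$.

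*Step 1: the normalizer.* For $|\eta|\le a$ and $0\le\beta\le kv^2$, let $f=\eta\cdot S+\beta|BS|^2$. Both summands tend to zero uniformly. By Lemma A2,
$$\mathbb E_{\bar p}f=(1+o(1))\beta\tau,\qquad\mathbb E_{\bar p}f^2=(1+o(1))|\eta|^2+o(\beta).$$
Since $\log\mathbb Ee^f\le\mathbb Ef+\frac12e^{\|f\|_\infty}\mathbb Ef^2$, there is a sequence $\kappa\to1$ such that, for all these $\eta$ and $\beta$,
$$\log\mathbb E_{\bar p}e^f\le\kappa\big(|\eta|^2/2+\beta\tau\big). \tag{A3}$$
This is the $\kappa$ used in (3).

*Step 2: one prediction.* Fix any source $P$. Let
$$\mu=\mathbb E_PS,\qquad A_j=vB\sum_{i\le j}S(y_i),\qquad\bar A_j=\mathbb EA_j=vjB\mu,\qquad\bar\eta_j=\mathbb E\eta_j.$$
As $\Pi$ is 1-Lipschitz,
$$\mathbb E|\eta_j|^2\le|\bar\eta_j|^2+\mathbb E|A_j-\bar A_j|^2\le|\bar\eta_j|^2+v^2j\,\mathbb E_P|BS|^2.$$
Apply (A3) with $\beta=\kappa v^2j/2$, and use the independence of $y_{j+1}$ and $\eta_j$. The terms containing $\mathbb E_P|BS|^2$ cancel, leaving
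$$\mathbb E\log\frac{q(y_{j+1}\mid y^j)}{\bar p(y_{j+1})}\ge\mu\cdot\bar\eta_j-\frac\kappa2|\bar\eta_j|^2-\frac{\kappa^2v^2j\tau}{2}. \tag{A4}$$

*Step 3: the projection.* We claim that
$$|\bar\eta_j-\Pi\bar A_j|\le o(1)\,|\Pi\bar A_j|+r^3. \tag{A5}$$
Note that $\mathbb E|A_j-\bar A_j|^2\le Ckv^2L^2\le Cr^{5/6}$. If $|\bar A_j|\ge a/2$, the left side of (A5) is at most $Cr^{5/12}=o(a)$, and the claim follows.

If $|\bar A_j|<a/2$, the left side is at most
$$\mathbb E|A_j-\Pi A_j|\le\mathbb E\big[|A_j-\bar A_j|\,\mathbb 1\{|A_j-\bar A_j|>a/2\}\big].$$
By Hoeffding's inequality in each coordinate, the event has probability at most $2d\exp(-cr^{-1/6})$. Cauchy–Schwarz now gives (A5).

Since $B$ is fixed and positive definite, $|\mu||\Pi\bar A_j|\le C\mu\cdot\Pi\bar A_j$. Also, $|\Pi\bar A_j|\le Ckv|\mu|=o(1)|\mu|$ and $|\mu|\le2L$. Therefore (A5) yields
$$\mu\cdot\bar\eta_j-\frac\kappa2|\bar\eta_j|^2\ge(1-o(1))\,\mu\cdot\Pi\bar A_j-r^2.$$

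*Step 4: summation.* Let $\omega=\min\{1,a/(kv|B\mu|)\}$, with $\omega=1$ if $\mu=0$. Then $\mu\cdot\Pi\bar A_j\ge\omega vj\,\mu^TB\mu$. Summing (A4) and using Lemma A2,
$$\mathbb E_{P^k}\log\frac{p_t^k}{q}\le\Big[k\,t\cdot\mu-(1-o(1))\,\omega vN\mu^TB\mu\Big]+\frac{\kappa^2v^2N\tau}{2}+Ckr^2. \tag{A6}$$
Here $v^2N\tau/2=\lambda^{2/3}\Phi_k/3$, and $kr^2=o(\lambda^{2/3}\Phi_k)$.

If $\omega<1$, the bracket is at most $Ckr|\mu|-cka|\mu|\le0$. If $\omega=1$, we maximize over $\mu$ and use (A2). The bracket is then at most
$$(1+o(1))\frac{k^2r^2\tau}{4vN}=(1+o(1))\tfrac23\lambda^{-1/3}\Phi_k.$$
This bounds $R_k(q)$. For $P=p_t$, Lemma A2 gives $\mu=O(r)$, so the bracket is at most $Ckr^2$. This bounds $\Delta_k(q)$. □

**Lemma A4.** *For every choice of $\theta_0\in\Theta_r$ and every density $q$,*
$$\lambda R_k(q)+(1-\lambda)D_{\rm KL}(p_{\theta_0}^k\|q)\ge(1-o(1))\lambda^{2/3}\Phi_k,$$
*where the second term is omitted if $\lambda=1$.*

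**Proof.** *Step 1: the sources.* Draw $Z\sim\nu$ and put $\xi=B^{-1}(Z-\bar z)$. Then $\xi$ is bounded, and
$$\mathbb E\xi=0,\qquad\mathbb E\xi\xi^T=B,\qquad\mathbb E[Z\cdot\xi]=\tau.$$
Let $\theta_0+t$ be a point of $\Theta_r$ nearest to $\theta_n+rZ$. Then $t=O(r)$. By (R2) and $\mathbb E\xi=0$, we have $\mathbb E[t\cdot\xi]=(1+o(1))r\tau$.

Set $u=(r/((k-1)\lambda))^{1/3}$, so that $ku^2\to0$ and $r/u\to0$. Let $T$ be $s\,\mathbb 1\{W\le u^{-1/2}\}$ minus its mean under $p_0$. Then $\mathbb E_0|T|^4=O(1)$, and both $G=\mathbb E_0TT^T$ and $\mathbb E_0sT^T$ tend to $I$. The function $P_\xi=p_0(1+u\,\xi\cdot T)$ is a density between $p_0/2$ and $2p_0$. By (A1),
$$\mathbb E\,\mathbb E_{P_\xi}\log\frac{p_t}{p_0}=(1+o(1))\,ru\tau. \tag{A7}$$

*Step 2: their mixture.* Write $\mathbb EP_\xi^k=(1+h)p_0^k$. For $l\le4$ and independent copies $\xi_1,\dots,\xi_l$, we have $\mathbb E_0(1+h)^l=\mathbb E(1+\zeta)^k$, where
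$$\zeta=\mathbb E_0\prod_{i\le l}(1+u\,\xi_i\cdot T)-1=u^2\sum_{i<i'}\xi_i^TG\xi_{i'}+O(u^3).$$
The copies are independent and centered. Hence $\mathbb E\zeta=0$ exactly, and $\mathbb E\zeta^2=\binom l2u^4\tau+o(u^4)$. Also, $(1+\zeta)^k=1+k\zeta+N\zeta^2+O(k^3u^6)$. With $\chi=Nu^4\tau$, it follows that
$$\mathbb E_0(1+h)^l=1+\binom l2\chi+o(\chi),\qquad l\le4.$$
Expanding the powers of $h$ gives $\mathbb E_0h^2\sim\chi$ and $\mathbb E_0h^4=o(\chi)$. By Cauchy–Schwarz, $\mathbb E_0|h|^3=o(\chi)$.

Let $Q=(1+\lambda h)p_0^k$. For $w\ge-1$, we have $(1+w)\log(1+w)\le w+w^2/2+|w|^3/2$. Since $\mathbb E_0h=0$,
$$D_{\rm KL}(Q\|p_0^k)\le(1+o(1))\lambda^2\chi/2.$$

*Step 3: the comparison.* By the non-negativity of divergence, $\mathbb E_Q\log(q/p_0^k)\le D_{\rm KL}(Q\|p_0^k)$. As $Q=\lambda\,\mathbb EP_\xi^k+(1-\lambda)p_0^k$, this gives
$$\lambda R_k(q)+(1-\lambda)D_{\rm KL}(p_0^k\|q)\ge\lambda k\,\mathbb E\,\mathbb E_{P_\xi}\log\frac{p_t}{p_0}-D_{\rm KL}(Q\|p_0^k). \tag{A8}$$
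Our choice of $u$ makes $\lambda^2\chi/2=\lambda kru\tau/4$. By (A7), the right side of (A8) is at least $(3/4-o(1))\lambda kru\tau=(1-o(1))\lambda^{2/3}\Phi_k$. □

**Proof of Theorem 1.** Lemmas A3 and A4 with $\lambda=1$ give (2). Applying (A1) with center $\theta$ shows that $D_{\rm KL}(p_\theta\|p_{\theta'})=O(r^2)$ for $\theta,\theta'\in\Theta_r$. Hence $C_k=O(kr^2)$.

With center $\theta_n$, (A1) also gives
$$\sup_{z\in K_n}p_{rz}=p_0\big(1+r\max_{z\in K_n}z\cdot s\big)+O(r^2gW^2).$$
Thus $F_1/r=\Gamma_1/r$ converges to $\mathbb E_{\theta_*}\max_{z\in K}z\cdot\nabla\log p_{\theta_*}$. The limit is positive, because the convex hull of $K$ contains a ball and the score is centered and nondegenerate. □

**Proof of Theorem 2.** For Part 1, define $\lambda$ by $\delta=\lambda^{2/3}\Phi_k/3$. Then $\lambda\le1$ and $\lambda/\rho\to\infty$. If $\Delta_k(q)\le\delta$, Lemma A4 gives
$$R_k(q)\ge(1-o(1))\big(\delta+\tfrac23\lambda^{-1/3}\Phi_k\big),$$
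which is the lower bound in (4). For the upper bound, apply Lemma A3 with $(1-\epsilon)\lambda$, and then let $\epsilon\downarrow0$.

For Part 2, fix $\lambda<1$. By Lemma A4, the divergence is at least $\big(\frac{\lambda^{2/3}-\lambda}{1-\lambda}-o(1)\big)\Phi_k$. The fraction tends to $1/3$ as $\lambda\uparrow1$.

For Part 3, suppose that $R_k(q)=o(\rho)$ along a subsequence. Take $\lambda=M\rho$, where $M\to\infty$ so slowly that $\lambda\le1$ and $MR_k(q)=o(\rho)$. For a suitable $\theta_0$, the left side in Lemma A4 is $O(\rho^2)$. The right side is of order $M^{2/3}\rho^2$, a contradiction. □

## Appendix B. A Proof of Theorem 3

Let $R(q)$ be the one-sample regret over sources in $\Theta$. We keep $\theta_0$, $\xi$ and $t$ from Lemma A4, but use the sources $P_\xi=p_{u\xi}$, with $u\asymp r^{1/3}$ and a fixed $\lambda\in(0,1]$. By dominated convergence, $\mathbb E_{p_{u\xi}}s=u(\xi+o(1))$. So (A7) still holds.

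Write $\mathbb Ep_{u\xi}=(1+h)p_0$ and $\psi(w)=(1+w)\log(1+w)-w$. Since $\mathbb E\xi=0$, Taylor's theorem gives the pointwise limit
$$\frac{h}{u^2}\to\frac{\operatorname{tr}(B\nabla^2p_{\theta_*})}{2p_{\theta_*}}.$$
Where $uW\le1$, (A1) gives $|h|\le Cu^2W^2$, and $\psi(h)\le h^2$. Elsewhere, $|\log(1+h)|\le CuW$ gives $p_0\psi(h)\le Cg\,uW$. In both cases,
$$0\le p_0\psi(\lambda h)\le p_0\psi(h)\le Cu^4gW^4.$$
By dominated convergence, $Q=(1+\lambda h)p_0$ satisfies
$$D_{\rm KL}(Q\|p_0)=\lambda^2u^4\big(\gamma/8+o(1)\big),\qquad\gamma=\mathbb E_{\theta_*}\Big[\frac{\operatorname{tr}(B\nabla^2p_{\theta_*})}{p_{\theta_*}}\Big]^2<\infty.$$
The argument for (A8) now yields
$$\lambda R(q)+(1-\lambda)D_{\rm KL}(p_0\|q)\ge\lambda ru\tau-\lambda^2u^4\gamma/8-o(r^{4/3}). \tag{A9}$$
Part 1 follows with $\lambda=1$ and $u=\epsilon r^{1/3}$, for a small fixed $\epsilon$.

For the normal mean, $\gamma=2\operatorname{tr}B^2=2\tau$. With $u=(r/\lambda)^{1/3}$, the right side of (A9) is $(3/4-o(1))\lambda^{2/3}\tau r^{4/3}$. Taking $\lambda=1$ gives the lower bound in Part 2. Letting $\lambda\uparrow1$, as in Theorem 2, gives the divergence bound.

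For the upper bound, move $\theta_n+r\bar z$ to the origin and let $q=\mathcal N(0,I+vB)$, with $v=r^{2/3}$. Maximizing a concave quadratic in $\mu$,
$$\sup_\mu\mathbb E_{\mathcal N(\mu,I)}\log\frac{p_t}{q}=\frac{t^TB^{-1}t}{2v}+D_{\rm KL}(p_0\|q)\le\frac{(\tau+o(1))r^2}{2v}+\frac{v^2\tau}{4}.$$
Here we used (A2) and $\log(1+w)-w/(1+w)\le w^2/2$ for $w\ge0$. This proves Part 2.

For Part 3, the upper bound is $F(\Theta,\Theta_r)\le F_1=O(r)$. Take $\theta_0=\theta_n$ and write $p_0=\mathcal N(\mu_0,\sigma_0^2)$. This density is the average of the sources $P=\mathcal N(\mu_0+V,\sigma_0^2/2)$ over $V\sim\mathcal N(0,\sigma_0^2/2)$. The convex hulls of the $K_n$ contain a fixed ball, with center $z_0$ and radius $\epsilon$. By (A1),
$$\max_{z\in K_n}\mathbb E_P\log\frac{p_{rz}}{q}\ge rz_0\cdot\mathbb E_Ps+r\epsilon|\mathbb E_Ps|-Cr^2\mathbb E_PW^2+\mathbb E_P\log\frac{p_0}{q}.$$
Average over $V$. The first term vanishes, the third is $O(r^2)$, and the fourth becomes a divergence. The second is at least $cr$, since $|\mathbb E_Ps|\ge c|V|$. □

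## Appendix C. A Proof of Theorem 4

*Part 1.* Let $R_k(q)<\infty$, so that $q>0$ almost everywhere. Define the leave-one-out product
$$\tilde q(y^{k+1})=\prod_{i=1}^{k+1}q(y_{[-i]})^{1/k},$$
where $y_{[-i]}$ omits the $i$th sample. The Loomis–Whitney inequality for product measures [15] states that $\int\prod_if_i(y_{[-i]})^{1/k}\le\prod_i(\int f_i)^{1/k}$ for non-negative $f_i$. Hence $\int\tilde q\le1$. Moreover,
$$\log\frac{p_\theta^{k+1}}{\tilde q}=\frac1k\sum_{i=1}^{k+1}\log\frac{p_\theta^k}{q}(y_{[-i]}).$$
After normalization, $\tilde q$ therefore has regret at most $\frac{k+1}{k}R_k(q)$.

*Two facts about polynomials.* Let $\mathbb F$ be a field of size $M$. An *$l$-graph* is the graph in $\mathbb F^2$ of a polynomial of degree less than $l$.

**(a)** The probability that $l+1$ independent uniform points of $\mathbb F^2$ lie on a common $l$-graph is at most $M^lM^{-(l+1)}=1/M$.

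**(b)** Draw a uniform polynomial of degree less than $l$, and then $k\le l$ independent uniform points of its graph. Their joint law has divergence at most $\binom k2(\log M)/M$ from the uniform law. Indeed, if the abscissae take $j$ distinct values, interpolation shows that the ordinates are uniform on a set of size $M^j$. The conditional divergence is $(k-j)\log M$, and $\mathbb E(k-j)\le\binom k2/M$.

*Part 2.* Put $b_{H+1}=0$ and $w_l=b_l/l-b_{l+1}/(l+1)\ge0$, so that $k\sum_{l\ge k}w_l=b_k$. Let $U$ be uniform on the alphabet $(\mathbb F^2)^H$. For every tuple $f=(f_1,\dots,f_H)$, where $f_l$ is an $l$-graph, define
$$p_f(y)\propto U(y)\exp\Big(\sum_lw_l\,\mathbb 1\{y^{(l)}\in f_l\}\Big).$$
We let $M\to\infty$. The normalizer is $\prod_l(1+(e^{w_l}-1)/M)=1+o(1)$. Also, $D_{\rm KL}(p_f\|U)\le\sum_lw_le^{w_l}/M$, so $C_k=o(1)$ for $k\le H$.

For the lower bound, draw the polynomials uniformly and independently. Let $P_f$ have independent components, uniform on $f_l$ for $l\ge k$ and uniform on $\mathbb F^2$ for $l<k$. Then
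$$\mathbb E_{P_f^k}\log\frac{p_f^k}{U^k}\ge b_k-o(1).$$
By (b), the mixture $Q=\mathbb EP_f^k$ satisfies $\mathbb E_Q\log(q/U^k)\le D_{\rm KL}(Q\|U^k)=o(1)$ for every $q$. Hence $F_k\ge b_k-o(1)$.

For the upper bound, let $E_l$, for $l<k$, be the event that the $l$th components of the first $l+1$ samples lie on a common $l$-graph. Take
$$q\propto U^k\prod_{l<k}M^{\mathbb 1\{E_l\}/2}.$$
By (a) and independence across components, the normalizer is at most $(1+M^{-1/2})^H$. Fix $P$ and $f$, and put $\beta_l=P(y^{(l)}\in f_l)$. Then $P^k(E_l)\ge\beta_l^{\,l+1}$. Therefore,
$$R_k(q)\le k\sum_{l\ge k}w_l+\sum_{l<k}\max_{0\le\beta\le1}\Big(kw_l\beta-\tfrac12\beta^{l+1}\log M\Big)+o(1)=b_k+o(1).$$

*Part 3.* Take the disjoint union of planes $\mathbb F_j^2$, $j\ge1$, where $|\mathbb F_j|=M_j$. Let $U$ spread mass $2^{-j}$ uniformly on the $j$th plane. For each $l$-graph $f$ in that plane, include the model
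$$p_{j,f}(y)\propto U(y)\exp\big(j^2\,\mathbb 1\{y\in f\}\big).$$
Choose $M_j\ge4^j$ so large that its normalizer is at most $2$ and
$$\max_{0\le\beta\le1}\Big((l+1)j^2\beta-\tfrac12\beta^{l+1}\log M_j\Big)\le1.$$

For $k\le l$, use sources uniform on a random $l$-graph of the $j$th plane. As in Part 2, fact (b) gives
$$F_k\ge kj^2-k(j+1)\log2-\binom k2.$$
This holds for every $j$, so $F_k=\infty$.

Now let $E_j$ be the event that $l+1$ samples lie on a common $l$-graph of the $j$th plane. Take
$$q\propto U^{l+1}\Big(1+\sum_j\sqrt{M_j}\,\mathbb 1\{E_j\}\Big).$$
By (a), the normalizer is at most $2$. Hence $\log(q/U^{l+1})\ge\frac12\mathbb 1\{E_j\}\log M_j-\log2$ for every $j$. The argument of Part 2 gives $F_{l+1}\le1+\log2$. By Part 1, $F_k<\infty$ for all $k>l$. □

## References

1. Painsky, A.; Feder, M. Robust universal inference. *Entropy* **2021**, *23*, 773.
2. Shtarkov, Y.M. Universal sequential coding of single messages. *Probl. Peredachi Inf.* **1987**, *23*, 3–17.
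3. Takeuchi, J.; Barron, A.R. Robustly minimax codes for universal data compression. In Proceedings of ISITA, 1998.
4. Feder, M.; Polyanskiy, Y. Sequential prediction under log-loss and misspecification. In Proceedings of COLT, 2021; arXiv:2102.00050.
5. Vituri, S.; Feder, M. Misspecified universal learning. *arXiv* **2026**, arXiv:2605.10282.
6. Raginsky, M. On the information capacity of Gaussian channels under small peak power constraints. In Proceedings of the 46th Allerton Conference, 2008; pp. 286–293.
7. Dytso, A.; Al, M.; Poor, H.V.; Shamai, S. On the capacity of the peak power constrained vector Gaussian channel: An estimation theoretic perspective. *IEEE Trans. Inf. Theory* **2019**, *65*, 3907–3921.
8. Mourtada, J. Universal coding, intrinsic volumes, and metric complexity. *arXiv* **2023**, arXiv:2303.07279.
9. Mourtada, J.; Gaïffas, S. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *arXiv* **2019**, arXiv:1912.10784.
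10. Kiefer, J. General equivalence theory for optimum designs (approximate theory). *Ann. Stat.* **1974**, *2*, 849–879.
11. Ingster, Y.I.; Suslina, I.A. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*; Springer: New York, NY, USA, 2003.
12. Grünwald, P.; Kotłowski, W. Prequential plug-in codes that achieve optimal redundancy rates even if the model is wrong. *arXiv* **2010**, arXiv:1002.0757.
13. Bickel, P.J. Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*; Academic Press: New York, NY, USA, 1983; pp. 511–528.
14. Joffe, A. On a set of almost deterministic $k$-independent random variables. *Ann. Probab.* **1974**, *2*, 161–162.
15. Finner, H. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* **1992**, *20*, 1893–1901.
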